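# Combinatorial Bayesian Optimization below $\sqrt{NT}$ Regret for Every Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization over $N$ combinations is often carried out by mapping them to a Euclidean space and placing a Gaussian process there. For random mappings, Kim, Choi, and Cho give the kernel-agnostic regret bound $\mathcal O(\sqrt{(\sigma^2+\varepsilon^2)NT\log(NT/\delta)})$, where $\varepsilon$ is the distortion of the mapping. Multi-armed bandit algorithms improve this to order $\sigma\sqrt{NT\log(1/\delta)}$, which is optimal for worst-case objectives. We show that it is not optimal for objectives drawn from a Gaussian process, whatever the kernel. For every kernel and mapping, an index rule attains regret of order

$$\sigma\log(1/\delta)\sqrt{\frac{NT}{\log(N/\delta)}}$$

with probability $1-\delta$, up to an additive term that is bounded in $T$. The same rule retains the earlier guarantee for every fixed objective, without $\varepsilon$ or $\log T$. We prove matching lower bounds and show that the optimal leading constant is one when $1\ll\log(1/\delta)\ll\log N$. We also determine the order of the kernel-agnostic expected regret at every horizon.

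## 1 Introduction

Many expensive black-box objectives take categorical inputs. Bayesian optimization handles them through a surrogate on the finite set of combinations (Baptista and Poloczek, 2018; Oh et al., 2019). The surrogate depends on a kernel, its hyperparameters, and often an embedding, so it is useful to have guarantees that hold for all such choices.

Kim et al. (2022) embed the combinations in a convex polytope by a random matrix and run GP-UCB with a lookup table. Their main theorem states that, for any bounded kernel and with probability at least $1-\delta$,

$$R_T\in\mathcal O\Big(\sqrt{(\sigma^2+\varepsilon^2)\,NT\log(NT/\delta)}\Big).\tag{1}$$

The theorem has two readings. Its statement places the objective in a reproducing kernel Hilbert space (RKHS), with no norm bound. Its proof uses the confidence intervals and mutual information of an objective drawn from the Gaussian process, which on a finite set belongs to the RKHS almost surely. We cover both readings with one algorithm.

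To our knowledge, the best kernel-agnostic rate under either reading has been the multi-armed bandit rate $\sqrt{NT}$. The instances that force this rate hide one good point among many identical bad ones. We show that no Gaussian prior can imitate them: a combination that usually trails the optimum by $D$ typically wins, when it does win, by at most order $D/\log N$. Dismissing such a combination costs regret of about $\sigma^2/D$. Balancing $N\sigma^2/D$ against $TD/\log N$ suggests the rate $\sigma\sqrt{NT/\log N}$, and we prove that this rate is correct.

**Contributions.** At fixed confidence and under any Gaussian prior, our leading term improves (1) by a factor of order at least $\log N$, and the bandit rate by order $\sqrt{\log N}$ (Theorem 1). We prove that its dependence on $N$, $T$, and $\delta$ is optimal and identify the leading constant over a range of $\delta$ (Theorem 2). Finally, we characterize the expected regret for all budgets, including $T<N$ (Theorem 3).

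## 2 Related Work

Srinivas et al. (2010) and Russo and Van Roy (2014) bound regret under a Gaussian prior through the information gain. Wan et al. (2021) and Deshwal et al. (2023) apply such analyses to categorical kernels and dictionary embeddings. These bounds can be small for a particular kernel, as can the prior-dependent bounds of Lai (1987). Their worst case over kernels, however, is not below $\sqrt{NT}$.

If the kernel is ignored, MOSS has expected regret of order $\sigma\sqrt{NT}$ (Audibert and Bubeck, 2009). Bubeck and Liu (2013) obtain order $\sqrt{NT}$ for Thompson sampling under any prior on bounded rewards. Theorem 1 of Lee and Oh (2026), after tuning, gives $\sigma\sqrt{6NT\log(4/\delta)}$ plus the sum of the gaps with probability $1-\delta$. These orders are optimal over arbitrary objectives (Lattimore and Szepesvári, 2020, Chapters 15 and 17). Ma and Scarlett (2026) prove a lower bound $\Omega(\sigma\sqrt{Td_T})$ over an RKHS ball, where the effective dimension $d_T$ tends to $N$ if the Gram matrix is nonsingular. A rate below $\sqrt{NT}$ must therefore use the prior.

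Our method borrows several ideas. Bonuses proportional to the inverse count are analyzed by Simchi-Levi et al. (2022) and Lee and Oh (2026), and one branch of our bonus is the boundary of Wald's (1945) sequential test. Ignoring part of the arms is a known strategy under independent priors (Berry et al., 1997; Bayati et al., 2020). Paouris and Valettas (2018) use Ehrhard's inequality to control lower deviations of convex functions. We combine that device with a leave-one-out count, in the spirit of the sampling lemma of Gärtner and Welzl (2001), to handle arbitrary correlations. Our lower bounds build on the change of measure of Lai and Robbins (1985).

## 3 Combinatorial Bayesian Optimization

Let $\mathcal C$ be a set of $N\ge2$ combinations and let $f:\mathcal C\to\mathbb R$ be the objective to be minimized. At iteration $t\le T$, an algorithm chooses $c_t$ and observes $y_t=f(c_t)+\xi_t$. The noises are independent $\mathcal N(0,\sigma^2)$ variables, independent of $f$, with $\sigma>0$. We write

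$$f^\star=\min_c f(c),\qquad \Delta_c=f(c)-f^\star,\qquad \Delta_{\max}=\max_c\Delta_c,\qquad R_T=\sum_{t=1}^T\Delta_{c_t}.$$

Let $\phi:\mathcal C\to\mathbb R^d$ be any mapping. If it is random, we condition on it. Let $k$ be a positive semidefinite kernel with $k(x,x)\le k_{\max}$. In the *Gaussian model*, $f$ is a centered Gaussian vector with covariance $k(\phi(c),\phi(c'))$, and probabilities include the draw of $f$. For $\delta\in(0,1/e]$, put

$$\ell=\log\frac1\delta,\qquad L=\log\frac N\delta,\qquad \rho=\sigma\ell\sqrt{\frac{NT}{L}},\qquad N'=\min\{N,T\}.$$

Let $n_c$ be the total number of evaluations of $c$. We may give each combination its own infinite noise sequence, and we denote the sum of its first $n$ terms by $S_c(n)$. The standard normal distribution function is $\Phi$.

We use three classical facts.

- **Line crossing.** If $S(n)$ is a random walk with standard normal steps and $a,u>0$, then
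$$\mathbb P(\exists n: S(n)>a+nu)\le e^{-2au}.\tag{2}$$
This is the maximal inequality for the martingale $\exp(2uS(n)-2u^2n)$.
- **Ehrhard's inequality** (Ehrhard, 1983). For the standard Gaussian measure $\gamma$, convex sets $K_1,K_2$ of positive measure, and $\lambda\in(0,1)$,
$$\Phi^{-1}\big(\gamma(\lambda K_1+(1-\lambda)K_2)\big)\ge\lambda\Phi^{-1}(\gamma(K_1))+(1-\lambda)\Phi^{-1}(\gamma(K_2)).$$
- **Harris's inequality** (Harris, 1960). For a sequence of independent real variables, an increasing event $E$ and a decreasing event $F$ satisfy $\mathbb P(E\cap F)\le\mathbb P(E)\mathbb P(F)$.

## 4 Proposed Method

The method stores one number $w_c$ per combination in a lookup table, which is computed from the prior before any evaluation. Fix $\zeta\in(0,1/10]$ and set

$$z_0=\sqrt{2(1-\zeta)\log N},\qquad z_1=\zeta\sqrt{2\log N},\qquad \Lambda=z_0(z_0-z_1)\ge2(1-2\zeta)\log N.$$

Throughout, $C$ denotes a constant that depends only on $\zeta$ and may change from line to line.

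In the Gaussian model, define the *typical gap*

$$D_c=\min\{x\ge0:\mathbb P(\Delta_c\le x)\ge\Phi(-z_1)\}.$$

It satisfies $\mathbb P(\Delta_c<D_c)\le\Phi(-z_1)\le N^{-\zeta^2}$. We call a nonempty set $\mathcal P\subseteq\mathcal C$ an *anchor set* if

$$\mathbb P\big(f(c)<\min\nolimits_{\mathcal P}f\big)\le\Phi(-z_0)\quad\text{for every }c\in\mathcal C.$$

> **Algorithm 1: Combinatorial Bayesian Optimization with Typical Gaps**
>
> **Input:** $\mathcal C,\phi,k,\sigma,T,\delta,\zeta$.
>
> 1. Set $U=\rho/(2T)$, $a=\rho/(4N)$, and $A=\zeta^{-1}\sigma\sqrt{TL/N}$.
> 2. Choose an anchor set $\mathcal P$ as in Lemma 1. Set $w_c=\infty$ for $c\in\mathcal P$, and $w_c=\frac12(D_c-U)^+$ otherwise.
> 3. Give a combination with $n$ observations of mean $\bar y_c(n)$ the index
> $$I_c(n)=\bar y_c(n)-\min\Big\{\frac an+w_c,\ \frac An\Big\},\qquad I_c(0)=-\infty.$$
> 4. For $t=1,\dots,T$, evaluate a combination whose current index is smallest.

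The first branch of the bonus is a cheap test that may dismiss a good combination by mistake. We next show that such mistakes cost little under any Gaussian prior.

### 4.1 Anchor sets and random thinning

**Lemma 1.** *There is an anchor set with $|\mathcal P|\le CN^{1-\zeta/3}$.*

*Proof.* Let $p=\Phi(-z_0)$ and $j=\lceil\sqrt{N/p}\rceil$. Draw $j+1$ independent uniform combinations. By exchangeability, the last has a strictly smaller value than all the others with probability at most $1/(j+1)$. Hence some nonempty set $\mathcal P_0$ of at most $j$ combinations satisfies

$$\sum_c\mathbb P\big(f(c)<\min\nolimits_{\mathcal P_0}f\big)\le N/j.$$

At most $N/(jp)$ terms exceed $p$. Adding those combinations to $\mathcal P_0$ gives an anchor set of size at most $2\sqrt{N/p}+1$. The claim follows from $1/p\le CN^{1-\zeta}\sqrt{\log N}$. ∎

**Lemma 2.** *In the Gaussian model, let $\mathcal S$ be a random set that is independent of $f$, contains an anchor set $\mathcal P$, and omits each $c\notin\mathcal P$ independently with probability $q_c<1$. Then, for $t>0$,*

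$$\mathbb P\big(\min\nolimits_{\mathcal S}f-f^\star>t\big)\le\max_{c\notin\mathcal P}\ \frac{q_c}{1-q_c}\,e^{-\Lambda t/D_c}.$$

*A term with $D_c=0$, or an empty maximum, is read as zero.*

*Proof.* For $c\notin\mathcal P$, let $G_c=f(c)-\min_{\mathcal S\setminus\{c\}}f$. We first show that

$$\mathbb P(G_c<-t)\le e^{-\Lambda t/D_c}\,\mathbb P(G_c<0).\tag{3}$$

It suffices to prove this conditionally on $\mathcal S$, and we may assume that the left side is positive. Write $f$ as a linear image of a standard Gaussian vector. Then $G_c$ is a maximum of linear functions of that vector, so it is convex. Ehrhard's inequality, applied to its sublevel sets, shows that

$$\psi(x)=\Phi^{-1}\big(\mathbb P(G_c\le x)\big)$$

is concave on $[-t,\infty)$.

Let $0<s<t$. Since $\mathcal P\subseteq\mathcal S\setminus\{c\}$, we have $\psi(-s)\le-z_0$. Since $G_c\le\Delta_c$, we have $\psi(D_c)\ge-z_1$. Comparing the slopes of $\psi$ on $[-t,-s]$ and $[-s,D_c]$ gives

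$$\psi(-t)\le\psi(-s)-\frac{(t-s)(z_0-z_1)}{D_c+s}.$$

Now apply $\Phi(-z-x)\le e^{-zx}\Phi(-z)$, valid for $z,x\ge0$, with $z=-\psi(-s)\ge z_0$. Letting $s\downarrow0$ proves (3).

If $\min_{\mathcal S}f-f^\star>t$, then a minimizer $c$ of $f$ is omitted and has $G_c<-t$. The variable $G_c$ is independent of the event $\{c\in\mathcal S\}$. Thus (3) yields

$$\mathbb P\big(\min\nolimits_{\mathcal S}f-f^\star>t\big)\le\sum_{c\notin\mathcal P}q_c\,e^{-\Lambda t/D_c}\,\mathbb P(G_c<0).$$

The events $\{c\in\mathcal S,\ G_c<0\}$ are disjoint, so $\sum_{c\notin\mathcal P}(1-q_c)\mathbb P(G_c<0)\le1$. These two inequalities prove the lemma. ∎

## 5 Regret Analysis

We state the results first and prove them in the subsections that follow.

**Theorem 1.** *Let $N\ge2$, $T\ge1$, and $\delta\in(0,1/e]$. For every mapping and every kernel bounded by $k_{\max}$, Algorithm 1 has the following properties.*

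*(a) For every fixed $f$, with probability at least $1-\delta$,*

$$R_T\le C\sigma\sqrt{NT\log(N/\delta)}+N'\Delta_{\max}.$$

*(b) In the Gaussian model, with probability at least $1-\delta$,*

$$R_T\le C\sigma\log(1/\delta)\sqrt{\frac{NT}{\log(N/\delta)}}+CN'\sqrt{(\sigma^2+k_{\max})\log(N/\delta)}.\tag{4}$$

*The right side also bounds $\mathbb ER_T$.*

*(c) If $C\le\ell\le\frac14\zeta^2\log N$, the first term of the high-probability bound (4) can be replaced by $(1+16\zeta)\rho$.*

If $f$ has RKHS norm at most $B$, then $N'\Delta_{\max}\le2B\sqrt{k_{\max}NT}$. Part (a) therefore gives (1) without the distortion and without $\log T$. Taken alone, it is weaker than the bound of Lee and Oh (2026).

The advance is in parts (b) and (c). The rate $\rho$ is smaller than $\sigma\sqrt{NT\log(1/\delta)}$ by the factor $\sqrt{L/\ell}$, which diverges whenever $\delta=N^{-o(1)}$. For fixed $\sigma$ and $k_{\max}$, the second term of (4) is negligible once $T\gg NL^2/\ell^2$.

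For the lower bounds, let $\mathbb P_v$ denote the Gaussian model in which the values of $f$ are independent with variance $v$.

**Theorem 2.** *There are universal constants $\alpha,\delta_0,N_0>0$ with the following property. Let $N\ge N_0$, $\delta\le\delta_0$, and $T\ge1$. Each statement below holds for some $v\le2\sigma^2N\ell/T$ that does not depend on the algorithm.*

*(a) Every algorithm has $\mathbb P_v(R_T\ge\alpha\rho)>\delta$.*

*(b) If $\ell\to\infty$ and $\ell/\log N\to0$, then $\alpha$ can be replaced by $1-o(1)$, uniformly in $T$.*

*(c) Fix $\Gamma\ge1$, on which $v$ may depend. If an algorithm has $\mathbb P_v(R_T>\Gamma\rho)\le\delta$, then there is a fixed $f$ with $\|f\|_\infty\le\sigma\sqrt{NL/T}$ on which its regret is at least $\sigma\sqrt{NTL}/(600\Gamma)$ with probability greater than $\delta$.*

These priors satisfy $v\le k_{\max}$ once $T\ge2\sigma^2N\ell/k_{\max}$. At long horizons, $\rho$ is thus the optimal kernel-agnostic rate. Its optimal leading constant is one when $1\ll\ell\ll\log N$, since $\zeta$ is arbitrary. Part (c) shows that no algorithm attaining this rate can improve the order of the leading term in Theorem 1(a).

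**Theorem 3.** *Let $\sigma=k_{\max}=1$, and let $\mathcal B(N,T)$ be the supremum over kernels of the smallest achievable $\mathbb ER_T$ in the Gaussian model. For all sufficiently large $N$ and all $T\ge1$, up to universal constant factors,*

$$\mathcal B(N,T)\asymp\begin{cases}\dfrac{T}{\sqrt{\log N}}\,\log\dfrac{eN\log N}{T},&T\le N\log N,\\[2ex] N\sqrt{\log N}+\sqrt{\dfrac{NT}{\log N}},&T\ge N\log N.\end{cases}$$

In particular, the expected average regret can be made to vanish for every kernel as soon as $T\ge Ne^{-o(\sqrt{\log N})}$. The bound (1) requires $T\gg N\log N$.

In all proofs we rescale so that $\sigma=1$.

### 5.1 On Theorem 1

The parameters of Algorithm 1 satisfy

$$TU+2Na=\rho,\qquad aU=\frac{\ell^2}{8L},\qquad AU=\frac{\ell}{2\zeta},\qquad AN=\frac{\rho L}{\zeta\ell},\qquad a\le A.\tag{5}$$

Define the *shortfall* $Y$ and the *exceptional set* $\mathcal E$ by

$$Y=\min_c\sup_{n\ge1}I_c(n)-f^\star,\qquad \mathcal E=\mathcal P\cup\{c:\Delta_c<D_c\}.$$

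**Lemma 3.** *For every $f$,*

$$R_T\le\rho+2T(Y-U)^++A|\mathcal E|+N'\Delta_{\max}+\Xi,$$

*where, conditionally on $f$ and for every $x\ge1$,*

$$\mathbb P\big(\Xi>3N'\sqrt{\log N}+9\sqrt{Tx}\big)\le2e^{-x}.$$

*Proof.* At every iteration, the selected index is at most $f^\star+Y$. Consider an evaluated combination $c$ with $\Delta_c>U$, and put $n=n_c-1$. Its last selection gives

$$n(\Delta_c-U)\le n(Y-U)^++\min\{a+nw_c,A\}-S_c(n).$$

This also holds for $n=0$, with the convention $0\cdot\infty=0$. If $c\in\mathcal E$, we bound the minimum by $A$. Otherwise $w_c\le(\Delta_c-U)/2$, and rearranging gives

$$n(\Delta_c-U)\le2n(Y-U)^++2a-2S_c(n).$$

We insert these bounds into

$$R_T\le TU+N'\Delta_{\max}+\sum_{c:\ n_c\ge1,\ \Delta_c>U}(n_c-1)(\Delta_c-U).$$

By (5), this proves the first claim with $\Xi=-\sum_{t\notin\mathcal L}\lambda_{c_t}\xi_t$. Here $\mathcal L$ is the set of iterations at which a combination is evaluated for the last time, and the weights $\lambda_c\in\{0,1,2\}$ are determined by $f$.

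Given $f$, for each deterministic set $J$ of iterations, the martingale sum $\sum_{t\in J}\lambda_{c_t}\xi_t$ is sub-Gaussian with variance proxy $4|J|$. Apply this to $J=\{1,\dots,T\}$, and by a union bound to the at most $(eT/N')^{N'}$ sets of size at most $N'$. Since $|\mathcal L|\le N'$, with probability at least $1-2e^{-x}$,

$$\Xi\le\sqrt{8Tx}+\sqrt{8N'\big(N'\log(eT/N')+x\big)}.$$

The second claim follows from $\log(eT/N')\le\log N'+T/N'^2$ and $N'\le T$. ∎

**Lemma 4.** *In the Gaussian model, for all $t,u>0$,*

$$\mathbb P(Y>t+u)\le\Big(1+\frac U{2u}\Big)\exp\big(aU+2-2\sqrt{a\Lambda t}\big)+e^{-2Au}.$$

*Proof.* We may assume $a\Lambda t\ge1$, since otherwise the bound exceeds one. Let

$$\mathcal S=\{c: S_c(n)\le a+n(w_c+u)\text{ for all }n\ge1\}.$$

This set contains $\mathcal P$. Membership of $c$ depends only on its own noise sequence, so Lemma 2 applies.

Fix $c\notin\mathcal P$ and put $x=2a(w_c+u)$ and $y=x+aU$. By (2), $q_c\le e^{-x}$. Also $aD_c\le y$ and $y/x\le1+U/(2u)$. Using

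$$\frac1{e^x-1}\le\Big(1+\frac1x\Big)e^{-x}\le\frac yx\,e^{1/y}e^{-x},$$

we obtain

$$\frac{q_c}{1-q_c}\,e^{-\Lambda t/D_c}\le\Big(1+\frac U{2u}\Big)\exp\Big(aU-y-\frac{a\Lambda t-1}{y}\Big).$$

We have $y+(a\Lambda t-1)/y\ge2\sqrt{a\Lambda t-1}\ge2\sqrt{a\Lambda t}-2$. Hence the first term in the statement bounds $\mathbb P(\min_{\mathcal S}f-f^\star>t)$.

Let $\hat c$ minimize $f$ on $\mathcal S$, with ties broken in a fixed order. Given $f$ and $\mathcal S$, the noise of $\hat c$ is an independent Gaussian sequence conditioned on a decreasing event. By Harris's inequality and (2), the conditional probability that $S_{\hat c}(n)>A+nu$ for some $n$ is at most $e^{-2Au}$. If there is no such $n$, then $I_{\hat c}(n)\le f(\hat c)+u$ for every $n$. In that case $Y\le\min_{\mathcal S}f-f^\star+u$, which completes the proof. ∎

*Proof of Theorem 1.* We apply Lemma 3 with $x=\ell+2$, so its bound on $\Xi$ fails with probability at most $2e^{-2}\delta$. Integrating the tail gives $\mathbb E\Xi^+\le3N'\sqrt{\log N}+C\sqrt T$. Note that $\sqrt{T\ell}\le\rho\le\sqrt{NTL}$.

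*Part (a).* The bonus is at least $a/n$. Applying (2) to a minimizer of $f$ gives

$$\mathbb P(Y>u\mid f)\le e^{-2au}.\tag{6}$$

Thus $TY\le T\ell/a=4\sqrt{NTL}$ except with probability $\delta^2\le\delta/e$. Since $A|\mathcal E|\le\zeta^{-1}\sqrt{NTL}$ and $N'\le\sqrt{NT}$, Lemma 3 proves (a).

*Part (b).* A Gaussian union bound gives $\Delta_{\max}\le C\sqrt{k_{\max}L}$ except with probability $e^{-2}\delta$. The same bound holds in expectation.

Suppose first that $\ell>\frac14\zeta^2\log N$. Then $L\le C\ell$, so $\sqrt{NTL}\le C\rho$. The proof of (a) now gives (4), with failure probability at most $(e^{-1}+3e^{-2})\delta<\delta$. The bound in expectation follows because (6) implies $\mathbb EY^+\le1/(2a)$.

Now suppose that $\ell\le\frac14\zeta^2\log N$. Then $\Lambda\ge2(1-3\zeta)L$ and $aU\le\zeta\ell$. For $\theta\ge1$, apply Lemma 4 with $t=\theta U$ and $u=2\zeta t$. By (5),

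$$\mathbb P\big(Y>(1+2\zeta)\theta U\big)\le\zeta^{-1}\exp\Big(2+\zeta\ell-\ell\sqrt{(1-3\zeta)\theta}\Big)+e^{-2\theta\ell}.\tag{7}$$

Since $\ell\ge1$, a large enough constant $\theta$ makes the right side at most $\delta/4$. Integrating (7) also gives $\mathbb EY^+\le CU$. Therefore $2T(Y-U)^+\le C\rho$, both in expectation and with probability at least $1-\delta/4$.

By Lemma 1 and the definition of $D_c$, we have $\mathbb E|\mathcal E|\le CN^{1-\zeta^2}$. Markov's inequality, (5), and $1/\delta\le N^{\zeta^2/4}$ show that

$$A|\mathcal E|+9\sqrt{T(\ell+2)}\le C\rho N^{-\zeta^2/2},\tag{8}$$

again both in expectation and with probability at least $1-\delta/4$. The failure probabilities sum to at most $(\frac12+3e^{-2})\delta<\delta$, and Lemma 3 proves (b).

*Part (c).* In (7), take $\theta=(1+2\zeta)^2/(1-3\zeta)$. The right side is at most $\zeta^{-1}e^{2-\zeta\ell}\delta+\delta^2$, which is at most $\delta/4$ when $\ell\ge C$. Outside that event,

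$$2T(Y-U)^+\le\Big(\frac{(1+2\zeta)^3}{1-3\zeta}-1\Big)\rho\le15\zeta\rho.$$

The assumption on $\ell$ also forces $N$ to be large, so the right side of (8) is at most $\zeta\rho$. Lemma 3 proves (c). ∎

### 5.2 On Theorem 2

It is convenient to maximize $g=-f$. Write $\mathbb P=\mathbb P_v$ and $s=\sqrt v$. Define $z$ by $\Phi(-z)=1/N$, and let $M=sz$. Standard Gaussian tail estimates give $z^2\sim2\log N$ and $N\Phi(-z+1/z)\to e$, and for large $N$,

$$\log N\le z^2\le2\log N,\qquad z/N\le\Phi'(z)\le2z/N.\tag{9}$$

Let $\mathbb P_0$ be $\mathbb P$ conditioned on $\max g\le M$, an event of probability at least $1/4$. Fix $\eta\in(0,1/4]$, and call $c$ *ordinary* if $|g(c)|\le\eta M$. Let $E_0$ be the event on which

- $M-s/z\le\max g\le M$,
- $\min g\ge-2M$, and
- at least $(1-\eta/2)N$ combinations are ordinary.

Under $\mathbb P_0$, the probability of the first condition tends to $1-e^{1-e}>0.8$, and those of the other two tend to one. Hence $\mathbb P_0(E_0)\ge3/5$ for large $N$.

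Put $W=\sum_cn_c(M-g(c))$. If an algorithm satisfies $\mathbb P(R_T>R)\le1/40$, then $E_1=E_0\cap\{R_T\le R\}$ satisfies

$$\mathbb P_0(E_1)\ge\tfrac12,\qquad 0\le W\le R+Ts/z\ \text{ on }E_1.\tag{10}$$

The next lemma shows that an algorithm with small $W$ can overlook an unusually good combination.

**Lemma 5.** *Let $E\subseteq E_0$ have $\mathbb P_0(E)\ge p>0$, and suppose $W_1\le W\le W_2$ on $E$. For $h\ge1/z$, put*

$$H=(1+\eta)M+sh,\qquad K=\frac{H^2W_2}{2(1-\eta)^2NM},\qquad R'=W_1+Ts\Big(h-\frac1z\Big)-\frac{2TH}{\eta N}.$$

*Let $F$ be the event that one value of $g/s$ lies in $(z+h-1/z,\,z+h]$ and all the others are at most $z$. Then*

$$\mathbb P(F)\ge e^{-1-zh-h^2/2},\qquad \mathbb P\big(R_T\ge R',\ \min g\ge-2M\mid F\big)\ge\tfrac34\,p\,e^{-K-\sqrt{2K/p}}.$$

*Proof.* We have $\mathbb P(F)\ge N(1-1/N)^{N-1}\Phi'(z+h)/z$, so the first claim follows from (9).

To sample $g$ conditionally on $F$, draw it from $\mathbb P_0$, pick a uniform combination $c$, and replace $g(c)$ by an independent prior draw $x$ conditioned on the stated interval. We compare the laws of the history before and after this replacement.

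On $E$, let $J$ be the set of ordinary combinations with $n_c\le2T/(\eta N)$. Then $|J|\ge(1-\eta)N$. For $c\in J$ we have $0\le x-g(c)\le H$. After the replacement, the same history has regret

$$W+T(x-M)-n_c(x-g(c))\ge R'.$$

Its likelihood ratio is at least $e^{-X_c}$, where $X_c=n_cH^2/2+H|S_c(n_c)|$. By Jensen's inequality, the conditional probability in the lemma is therefore at least

$$\mathbb E_0\Big[\mathbf 1_E\,\frac1N\sum_{c\in J}e^{-X_c}\Big]\ge\frac34\,p\,\exp\Big(-\mathbb E_0\Big[\frac1{|J|}\sum_{c\in J}X_c\ \Big|\ E\Big]\Big).\tag{11}$$

On $E$, the ordinary combinations receive at most $T'=W_2/((1-\eta)M)$ evaluations in total. The average of $n_cH^2/2$ over $J$ is thus at most $K$.

For the noise terms, condition on $g$ and count only the first $\lfloor T'\rfloor$ evaluations of ordinary combinations. The resulting noise sums are martingales whose second moments add up to at most $T'$. On $E$ they equal $S_c(n_c)$. Hence

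$$\mathbb E_0\Big[\sum_{c\text{ ordinary}}S_c(n_c)^2\ \Big|\ E\Big]\le T'/p.$$

By the Cauchy–Schwarz inequality, the average of $H|S_c(n_c)|$ over $J$ has conditional mean at most $H\sqrt{T'/(p(1-\eta)N)}=\sqrt{2K/p}$. Substituting both bounds in (11) completes the proof. ∎

*Proof of Theorem 2.* We take $\delta_0\le1/40$ and prove (a) last.

*Part (b).* Let $v=2N/T$ and $b=Ts/z$. Then $Mb=2N$ and $\ell b=(1+o(1))\rho$. Put $\lambda=(1-\eta)^3\ell/(1+\eta)^2$, and suppose that $\mathbb P(R_T>\lambda b)\le\delta$.

By (10), $W\le(\lambda+1)b$ on $E_1$. Cut this range into intervals of length $\sqrt\lambda\,b$. For some $\kappa\in[0,\lambda+1]$, there is an event $E\subseteq E_1$ of $\mathbb P_0$-probability $p=\Omega(\lambda^{-1/2})$ on which

$$\kappa b\le W\le(\kappa+\sqrt\lambda)b.$$

Apply Lemma 5 with $h=(\lambda+3-\kappa)/z$. Since $\lambda=o(z^2)$, we have $h^2=o(\lambda)$ and $H=(1+\eta+o(1))M$. Also $TH/N=\mathcal O(bz^2/N)=o(b)$. It follows that

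$$R'=(\lambda+2-o(1))\,b>\lambda b,\qquad K=\frac{(1+\eta)^2}{(1-\eta)^2}\,\kappa+o(\lambda),\qquad \sqrt{2K/p}=\mathcal O(\lambda^{3/4}).$$

Multiplying the two bounds of the lemma gives

$$-\log\mathbb P(R_T>\lambda b)\le\lambda-\kappa+\frac{(1+\eta)^2}{(1-\eta)^2}\,\kappa+o(\lambda)\le(1-\eta+o(1))\,\ell.$$

This contradicts the supposition. None of the error terms depends on $T$ or on the algorithm, and $\eta$ is arbitrary, so (b) follows.

*Part (c).* Take $\eta=1/4$, and choose $v$ so that $M=\sqrt{NL/T}/(300\Gamma)$. By (9), $L\le2\ell z^2$, which gives $v\le N\ell/T$ and $Ts/z\le\rho$. By (10), we may apply Lemma 5 with

$$E=E_1,\qquad p=\tfrac12,\qquad W_1=0,\qquad W_2=2\Gamma\rho,\qquad h=z+1/z\le2z.$$

Here $H\le4M$, so $K\le\frac{256}9\Gamma M\rho/N\le\ell/10$. For $N\ge64$ we also have $R'\ge TM/2$. Using $2\sqrt K\le K+1$, we obtain

$$\mathbb P\Big(R_T\ge\frac{\sqrt{NTL}}{600\Gamma},\ \|f\|_\infty\le3M\ \Big|\ F\Big)\ge e^{-2-\ell/5}>\delta.\tag{12}$$

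The left side is an average over objectives, so some fixed $f$ has the required property.

*Part (a).* By (b), there are constants $\ell_0,\alpha_0>0$ such that the claim holds with $\alpha=1/2$ whenever $\ell_0\le\ell\le\alpha_0\log N$. Choose $\delta_0\le e^{-\ell_0}$ and $N_0\ge e^{\ell_0/\alpha_0}$.

If $\alpha_0\log N\le\ell\le12\log N$, use the result for $\ell=\alpha_0\log N$. This changes $\rho$ by at most a constant factor.

If $\ell\ge12\log N$, use the prior of part (c) with $\Gamma=1$. Either $\mathbb P(R_T>\rho)>\delta$, or (12) holds. In the second case $\mathbb P(F)\ge e^{-1-4z^2}\ge e^{-1}N^{-8}$, and therefore

$$\mathbb P(R_T\ge\rho/600)\ge N^{-8}e^{-3-\ell/5}>\delta.\qquad∎$$

### 5.3 On Theorem 3

*Proof of the upper bounds.* Take $\zeta=1/10$ and $\delta=1/e$. For $T\ge N\log N$, use Theorem 1(b). For $T\le N^{0.99}$, repeating one fixed combination has expected regret at most $T\sqrt{2\log N}$, which is of the claimed order.

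In the remaining range, let $\pi=T/(N\log N)$. Form $\mathcal S$ from the anchor set of Lemma 1 by adding each other combination independently with probability $\pi$. Then $\mathbb E|\mathcal S|\le CT/\log N$. Markov's inequality gives $D_c\le2\mathbb E\Delta_c\le2\sqrt{2\log N}$. By Lemma 2,

$$\mathbb E\big[\min\nolimits_{\mathcal S}f-f^\star\big]\le\int_0^\infty\min\big\{1,\pi^{-1}e^{-t\sqrt{\log N}/2}\big\}\,dt=\frac{2\log(e/\pi)}{\sqrt{\log N}}.$$

Now run Algorithm 1 on $\mathcal S$, or repeat its only element if $|\mathcal S|=1$. Given $\mathcal S$, the restricted objective is Gaussian. By Theorem 1(b), the expected regret relative to $\min_{\mathcal S}f$ is at most

$$C\,\mathbb E\Big[\sqrt{|\mathcal S|T}+|\mathcal S|\sqrt{\log N}\Big]\le\frac{CT}{\sqrt{\log N}}.$$

Adding $T$ times the preceding bound proves the claim. ∎

*Proof of the lower bounds.* Let the values of $g=-f$ be independent standard normal variables, and let $\mathcal V$ be the set of evaluated combinations. For any $\tau>0$, separating first evaluations from repeated ones gives

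$$\sum_{t=1}^Tg(c_t)\le T\tau+\sum_{c\in\mathcal V}\big[g(c)-\tau+T(g(c)-\tau)^+\big].$$

The value at a newly evaluated combination is a standard normal variable $Z$ independent of the past. Hence the last sum has nonpositive mean whenever $T\,\mathbb E(Z-\tau)^+\le\tau$.

Suppose that $T\le N\log N/200$. With $z$ as in (9), take

$$x=\min\Big\{\frac{z^2}2,\ \log\frac{Nz^2}{16T}\Big\}\ge2,\qquad \tau=z-\frac xz\ge\frac z2.$$

Since $\mathbb E(Z-\tau)^+\le\Phi'(\tau)/\tau^2$ and $\Phi'(\tau)\le2ze^x/N$, the required condition holds. The standard estimate $\mathbb E\max g\ge z-1/z$, valid for large $N$, now gives

$$\mathbb ER_T\ge T(x-1)/z.$$

This has the order stated in the first case of the theorem.

For a fixed prior, the optimal expected regret is nondecreasing in $T$. Consequently $\mathcal B(N,T)=\Omega(N\sqrt{\log N})$ for all $T\ge N\log N/200$. Finally, for $T\ge N\log N$ and large $N$, the prior of Theorem 2(a) with $\delta=\delta_0$ has $v\le1$. It gives $\mathbb ER_T\ge\delta_0\alpha\rho=\Omega(\sqrt{NT/\log N})$. ∎

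## 6 Discussion

**Random mappings.** The upper bounds depend on the mapping only through the covariance it induces, so no distortion term arises in any embedding dimension. The lower bounds also apply to the usual kernels. If $\phi$ is injective, a Matérn or squared exponential kernel with variance $v$ and a short enough length scale gives a prior within total variation $\delta$ of $\mathbb P_v$. Applying Theorem 2 with $2\delta$ transfers parts (a) and (b) to that kernel.

**Complexity.** Only one index changes per iteration, so a heap implements each step in time $\mathcal O(\log N)$. Like the lookup table of Kim et al. (2022), our table has $N$ rows. We assume that the prior probabilities defining it are available exactly, and we do not analyze the cost of approximating them.

**Regret bound.** The guarantees concern Algorithm 1, which knows the budget, the noise level, and the kernel. We make no claim about GP-UCB. Optimality is in the worst case over kernels, and a particular kernel may allow much smaller regret. The constants in Theorem 1 have not been optimized, the improvement is asymptotic in $N$, and we report no experiments. The exact leading constants for fixed $\delta$ and for the expected regret remain open.

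## 7 Conclusion

Under a Gaussian prior, the optimal kernel-agnostic regret on $N$ combinations is of order $\sigma\log(1/\delta)\sqrt{NT/\log(N/\delta)}$ at long horizons. The gain over the multi-armed bandit rate comes from a thinning inequality that holds for every Gaussian vector. One index rule attains this rate together with the best order of worst-case regret that is compatible with it.
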